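\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,parskip}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\util}{\mathrm{Util}}
\newcommand{\exc}{\mathrm{Exc}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Val}{\mathrm{Val}}

\title{\bf Classification with Partial Feedback on Arbitrary Sequences:\\ Optimistic Scores and the Exact Price of False Discovery Control}
\author{Claude}
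\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lender learns whether an applicant repays only by approving the loan. We study how to learn under this feedback while bounding the false discovery rate (FDR) in every group, with no assumption on how features and labels are generated.

We first construct scores that any decision rule can use in place of the true outcomes. The rule is never overridden for exploration. Yet the scores neither overrate the applicants it approves nor underrate those that any classifier in a class $\cF$ would approve, including applicants whose labels are never seen. The cumulative error over $T$ rounds is $O(\sqrt{T\log|\cF|})$. For every policy class and any number of actions, producing such scores is equivalent to unconstrained regret minimization.

We then determine the exact optimal competitive ratio for FDR-constrained classification with $g$ overlapping groups, against classifiers held to any stricter FDR level. The ratio is linear in $g$ if the constraint is checked once, an explicit Lambert-$W$ expression of order $\log g$ if it is checked after every round, and $1$ if it is checked on every time window. Finally, for every monotone Lipschitz goal, we show that learning from bandit feedback has the same worst-case asymptotic value as seeing the outcomes of all actions before each decision.
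\end{abstract}

\section{Introduction}\label{sec:intro}

In lending, hiring, and pretrial release, an institution's decisions determine its training data. A rejected applicant generates no label. A model that underrates a subpopulation can therefore keep rejecting it and never meet evidence of its error \cite{lakkaraju,kilbertus}. Approving doubtful applicants supplies the evidence, but an institution can usually tolerate only a small fraction of false positives among its approvals.

Keswani, Mehrotra, and Celis \cite{kmc} formalized this tension as data collection under a false discovery rate (FDR) constraint. Their algorithm explores all groups, bounds the FDR in each iteration, and converges to the best feasible classifier. Their analysis needs i.i.d.\ applicants, a feasible initial classifier, and batches larger than the feature domain.

The i.i.d.\ assumption matters. Suppose a bank has made many safe loans, so that its default rate is well below the limit. It can use this surplus on the moderately risky applicants it sees today, or keep it for better applicants who may never come. If the population changes over time, past data cannot settle this choice. So the bank faces two problems: it does not know the risk of the present applicant, and it does not know who comes next. The two interact, since exploration uses the same surplus.

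\emph{If features and labels are arbitrary, how much of the best classifier's utility can an institution guarantee while controlling the FDR in every group? How much of the loss is caused by partial feedback?}

\subsection{Our Contributions}

We answer the first question exactly. For the second, we show that partial feedback affects only lower-order terms.

\textbf{Scores that can replace outcomes (Theorem~\ref{thm:scores}).}
We separate a \emph{scorer}, which predicts outcomes, from the institution's \emph{decision rule}. The rule may be discontinuous, may depend on the history, and need not explore. Our scores are \emph{valid}: they do not overstate the outcomes of the decisions taken. They are also \emph{optimistic}: they do not understate the outcomes of any policy in a given class. Upper confidence bounds have these properties in well-specified stochastic models. We obtain them for arbitrary sequences, by a black-box reduction to any adversarial contextual bandit algorithm. The error is within a constant factor of the optimal regret for the class, up to an additive term of order $\sqrt T$.

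\textbf{The exact price of FDR control (Theorems~\ref{thm:fdr} and~\ref{thm:fair}).}
Suppose the institution must meet FDR level $\alpha$ in each of $g$ groups and competes with classifiers that meet level $\beta<\alpha$. Let $\theta>\alpha$ be the default rate at which a loan breaks even, and put
\begin{equation}\label{eq:U}
U\coloneqq\frac{\beta(\theta-\alpha)}{\theta(\alpha-\beta)}.
\end{equation}
The optimal competitive ratios are as follows, where $W$ is the inverse of $z\mapsto ze^z$ on $[0,\infty)$.
\begin{center}
\begin{tabular}{ll}
\toprule
The FDR is checked & Optimal competitive ratio\\
\midrule
once, at the end & $1+gU$\\[1mm]
after every round & $1+\dfrac{gU}{gU+g-1}\,W\big((gU+g-1)\,e^{-2-1/U}\big)$\\[3mm]
on every time window & $1$\\
\bottomrule
\end{tabular}
\end{center}
Moreover, a single score threshold gives every group a $1/(1+U)$ fraction of the utility of that group's own best classifier. The additive error in this guarantee depends only logarithmically on the number of groups.

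\textbf{General goals (Theorem~\ref{thm:general}).}
Consider any goal that is monotone and Lipschitz in the cumulative outcomes. We show that its worst-case asymptotic value under bandit feedback equals its value for an online algorithm that sees all current outcomes before acting.

\subsection{Related Works}

Without constraints, our feedback model is apple tasting \cite{hll}, where regret of order $\sqrt T$ is attainable on arbitrary sequences \cite{exp4p,raman}. The closest constrained results assume i.i.d.\ data. Besides \cite{kmc}, Bechavod et al.\ \cite{bechavod} enforce approximate equal opportunity after an initial phase that approves everyone. Gu et al.\ \cite{gu} obtain asymptotic FDR control with $\eps$-greedy exploration under smoothness conditions.

On arbitrary sequences, long-term constraints rule out sublinear regret in general \cite{mty}. Competitive ratios are known for bandits with knapsacks and with vector costs \cite{isss,ks}, through algorithms designed for those objectives. There, resources are only consumed, whereas an FDR surplus is also earned. The ratio of Castiglioni et al.\ \cite{castiglioni} for general constraints needs a strategy that is strictly feasible in every round. No strategy is strictly feasible in a round whose applicant defaults.

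The closest work to our scorer is that of Noarov et al.\ \cite{noarov}, whose forecasts are unbiased conditional on downstream decisions. Bechavod, Lu, and Roth \cite{blr} apply such forecasts to long-term constraints. Both need full feedback. The usual remedy is to force exploration at some rate $\gamma$ and use importance weights. This overrides the decision rule, and balancing $\gamma T$ against $\sqrt{T/\gamma}$ gives error $T^{2/3}$. To our knowledge, neither the equivalence in Theorem~\ref{thm:scores} nor the ratios above were known. Section~\ref{sec:other} credits the techniques we build on.

\section{Model, Stakeholders, and Benchmarks}\label{sec:model}

In each round $t\in[T]$, an adversary who knows the past chooses features $x_t\in\cX$ and a label $y_t\in\{0,1\}$, where $0$ means default. The institution sees $x_t$, makes a possibly random decision $a_t\in\{0,1\}$, and sees $y_t$ only if $a_t=1$. We are given a finite class $\cF\subseteq\{0,1\}^{\cX}$ and a family $\cG$ of $g$ groups that cover $\cX$ and may overlap. The class serves only as a benchmark, and infinite classes are discussed in Section~\ref{sec:discussion}.

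\begin{definition}[\textbf{Utility and excess}]
For decisions $a$, a set $G\subseteq\cX$, and an interval $I\subseteq[T]$, let
\[
\util(a;G,I)\coloneqq\sum_{t\in I:\,x_t\in G}a_t\big(\theta-(1-y_t)\big),\qquad
\exc_\alpha(a;G,I)\coloneqq\sum_{t\in I:\,x_t\in G}a_t\big((1-y_t)-\alpha\big).
\]
We write $\util(a)=\util(a;\cX,[T])$ and identify $f\in\cF$ with the decisions $f(x_t)$.
\end{definition}

If a false positive costs $c_1\ge0$ and a true positive earns $c_2>0$, then revenue is proportional to $\util$ with $\theta=c_2/(c_1+c_2)$. The choice $\theta=1$ counts true positives. The inequality $\exc_\alpha\le0$ says that at most an $\alpha$ fraction of the approvals are false positives. It concerns realized outcomes, not their expectation.

\subsection{Audits and the Offline Benchmark}

An \emph{audit} is a family of intervals. The \emph{final} audit consists of $[T]$, the \emph{running} audit of all prefixes $[t]$, and the \emph{window} audit of all intervals. Decisions $a$ are \emph{$(\alpha,S)$-feasible} if $\exc_\alpha(a;G,I)\le S$ for all $G\in\cG$ and all $I$ in the audit. We fix $0<\beta<\alpha<\theta\le1$, and return to the case $\beta=\alpha$ in Section~\ref{sec:results}.

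\begin{definition}[\textbf{Optimal competitive ratio}]\label{def:ratio}
Fix an audit and $g$. A ratio $\rho\ge1$ is \emph{achievable} if, for every $\cX$, $\cF$, and $\cG$ as above, some algorithm has the following guarantee as $T\to\infty$. Against every adversary, with probability $1-o(1)$, its decisions are $(\alpha,o(T))$-feasible and
\[
\util(f)\le\rho\,\util(a)+o(T)\quad\text{for every $(\beta,0)$-feasible }f\in\cF.
\]
The \emph{optimal ratio} is the infimum of the achievable ratios.
\end{definition}

\subsection{The Scorer and the Institution}

We define scores in a more general model. The actions are $0,1,\dots,K$. Action $a$ has an outcome $r_t(a)\in[0,1]^m$ with coordinates $r_t^j(a)$, and larger values are better. The \emph{null action} $0$ has a fixed known outcome. A \emph{score table} $p$ assigns a vector $p(a)\in[0,1]^m$ to each action, with $p(0)$ equal to the known outcome. Round $t$ proceeds as follows.
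\begin{enumerate}
\item The adversary chooses a context $x_t$ and a \emph{decision rule} $\phi_t$, which maps each table $p$ to a distribution $\phi_t(\cdot\mid p)$ over actions.
\item The scorer sees $x_t$, may evaluate $\phi_t$, and announces a distribution over tables.
\item The adversary chooses $r_t$.
\item A table $p_t$ is drawn, the institution draws $a_t\sim\phi_t(\cdot\mid p_t)$, and the scorer sees $a_t$ and $r_t(a_t)$.
\end{enumerate}
Classification is the case $K=m=1$ with $r_t(1)=y_t$. There we write $p_t$ for the number $p_t(1)$.

Let $\Pi$ be a class of policies, that is, maps from contexts to actions. It may be infinite, and it contains the policy that always plays $0$. Let $\cH$ be a finite family of \emph{tests} $h(x,p,a)\in[-1,1]$ that contains the zero function. We assume the usual measurability conditions throughout.

\begin{definition}[\textbf{Valid and optimistic scores}]
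The scores have \emph{error $E$} if, for all $t\le T$ and $j\in[m]$,
\begin{align}
\sum_{s\le t}h(x_s,p_s,a_s)\,(p_s^j-r_s^j)(a_s)&\le E\qquad\text{for all }h\in\cH,\tag{validity}\\
\sum_{s\le t}(r_s^j-p_s^j)(\pi(x_s))&\le E\qquad\text{for all }\pi\in\Pi.\tag{optimism}
\end{align}
\end{definition}

Tests may be signed and may depend on the score, so validity can express calibration among approved applicants. Optimism must be one-sided, because a rule that rejects everyone reveals no labels.

\section{Our Framework}\label{sec:framework}

The scorer uses a \emph{bandit algorithm} for $\Pi$. In each round, such an algorithm sees $x_t$ and announces a distribution $w_t$ over actions. An adaptive, possibly randomized adversary then chooses rewards $\tilde r_t\in[-1,1]^{K+1}$ with $\tilde r_t(0)=0$. An action $\tilde a_t\sim w_t$ is drawn, and the algorithm is told $\tilde a_t$ and $\tilde r_t(\tilde a_t)$. The algorithm has \emph{regret $R$ at confidence $\delta$} if, against every adversary, with probability at least $1-\delta$,
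\begin{equation}\label{eq:regret}
\sum_{s\le t}\tilde r_s(\pi(x_s))\le\sum_{s\le t}\tilde r_s(\tilde a_s)+R\qquad\text{for all $\pi\in\Pi$ and $t\le T$.}
\end{equation}
It suffices to have this for $t=T$, since an adversary can set all rewards to zero after the first violation. For finite $\Pi$, the algorithm Exp4.P \cite[Theorem 2]{exp4p} has $R=O(\sqrt{KT\ln(2|\Pi|/\delta)})$. We also use Hedge over $\cH$. For gains in $[-1,1]$, its regret is at most $\sqrt{2T\ln|\cH|}$ at all times $t\le T$ \cite{cbl}.

\begin{algorithm}[ht]
\caption{Optimistic Scoring}\label{alg:main}
\textbf{Input:} A bandit algorithm $\cB$ for $\Pi$, and tests $\cH$.
\begin{algorithmic}[1]
\STATE Set $M=KT$ and $\eta=1/(4\sqrt T)$. For each $j\in[m]$, start a copy $\cB^j$ of $\cB$ and a copy of Hedge.
\FOR{$t=1,\dots,T$}
\item[] \textit{Consult:}
\STATE For each $j$, let $w^j$ be the distribution announced by $\cB^j$ on $x_t$. Let $\bar h^j(p,a)$ be the average of $h(x_t,p,a)$ under the $j$-th Hedge distribution.
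\item[] \textit{Balance:}
\STATE Starting from $p^{(1),j}(a)=1/2$, compute tables $p^{(1)},\dots,p^{(M)}$ by setting, for all $j$ and $a\ge1$,
\[
p^{(i+1),j}(a)=\mathrm{clip}_{[0,1]}\Big(p^{(i),j}(a)+\eta\big[w^j(a)-\phi_t(a\mid p^{(i)})\,\bar h^j(p^{(i)},a)\big]\Big).
\]
\STATE Let $\bar p_t=\frac1M\sum_i p^{(i)}$ and $P=\frac1M\sum_i\phi_t(\cdot\mid p^{(i)})$.
\STATE Draw $p_t$ uniformly from the $M$ tables. Observe $a_t\sim\phi_t(\cdot\mid p_t)$ and $r_t(a_t)$.
\item[] \textit{Couple and update, separately for each $j$:}
\STATE With probability $\min\{1,w^j(a_t)/P(a_t)\}$ set $\tilde a^j=a_t$. Otherwise draw $\tilde a^j$ with probabilities proportional to $(w^j-P)_+$.
\STATE Tell $\cB^j$ that it played $\tilde a^j$. Its reward is $0$ if $\tilde a^j=0$, and otherwise
\[
1-\bar p_t^j(\tilde a^j)-\ind[\tilde a^j=a_t]\,\big(1-r_t^j(a_t)\big).
\]
\STATE In the $j$-th copy of Hedge, give each $h$ the gain $h(x_t,p_t,a_t)\,(p_t^j-r_t^j)(a_t)$.
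\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{description}
\item[Consulting (Step 3).] The bandit algorithm looks for a policy that the scores underrate, and Hedge looks for a test that they fail. Neither makes any real decision.
\item[Balancing (Steps 4--6).] An action's score rises while the bandit algorithm wants that action more often than the institution takes it, with the institution's use weighted by the tests. In the opposite case the score falls. This is the only source of exploration.
\item[Coupling (Steps 7--9).] The bandit algorithm's action is simulated so that it matches the real one as often as possible. When they differ, the missing outcome is replaced by the best possible value, $1$.
\end{description}

Since the rule is never overridden, any constraint that it enforces on the decisions alone holds exactly. Examples are a cap on approvals and a bound on the gap between group acceptance rates.

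\section{Theoretical Results}\label{sec:results}

All proofs appear in Section~\ref{sec:proofs}.

\begin{theorem}[\textbf{Scoring is equivalent to regret minimization}]\label{thm:scores}
Suppose $\cB$ has regret $R$ for $\Pi$ at confidence $\delta/(4m)$. Against every adversary, with probability at least $1-\delta$, the scores of Algorithm~\ref{alg:main} have error
\[
2R+7\sqrt{T\ln(4m|\cH|/\delta)}.
\]
For finite $\Pi$, this gives error $O\big(\sqrt{KT\ln(2m|\Pi|/\delta)}+\sqrt{T\ln|\cH|}\big)$.

Conversely, let $m=1$ and let $\cH$ contain the constant $1$. Any scorer that guarantees error $E$ with probability $1-\delta$ yields a bandit algorithm for $\Pi$ with regret $4E$ at confidence $\delta$.
\end{theorem}

For classification, we fix a sufficiently large absolute constant $C$ and write
\[
E\coloneqq C\sqrt{T\ln(2|\cF|gT/\delta)}.
\]

\begin{corollary}[\textbf{No group is underrated}]\label{cor:scores}
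There is a scorer such that, for any decision rules, the following holds with probability at least $1-\delta/2$. For all $f\in\cF\cup\{1\}$, all $G\in\cG\cup\{\cX\}$, and all intervals $I$,
\[
\sum_{t\in I:\,x_t\in G}a_t(p_t-y_t)\le E
\qquad\text{and}\qquad
\sum_{t\in I:\,x_t\in G}f(x_t)(y_t-p_t)\le E.
\]
\end{corollary}

For example, the true positive rate $\sum a_ty_t/\sum y_t$ of a group depends on labels that are never seen. By the corollary, it is at least the observable quantity $(\sum a_tp_t-E)/(\sum p_t+E)$.

To state the next result, recall $U$ from \eqref{eq:U} and let $u>0$ solve
\begin{equation}\label{eq:u}
U\ln\frac{gU}{u}-U+\frac ug=(1+U)(1+u).
\end{equation}
The left side minus the right side is strictly decreasing in $u$, tends to $+\infty$ as $u\to0$, and is negative at $u=gU$. So there is a unique solution, and $u<gU$. With $\kappa=(gU+g-1)/(gU)$, equation \eqref{eq:u} reads $\kappa u\,e^{\kappa u}=(gU+g-1)e^{-2-1/U}$. Hence $1+u$ is the Lambert-$W$ expression in Section~\ref{sec:intro}.

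\begin{theorem}[\textbf{The exact price of FDR control}]\label{thm:fdr}
The optimal ratio is $1+gU$ for the final audit, $1+u$ for the running audit, and $1$ for the window audit.

More precisely, let $\eps\in(0,1]$. For each audit there is a decision rule which, run on the scores of Corollary~\ref{cor:scores}, has the following guarantee with probability at least $1-\delta$. Its decisions are $(\alpha,S)$-feasible, and $\util(f)\le\rho\,\util(a)+D$ for every $(\beta,E)$-feasible $f\in\cF$, where:
\begin{center}
\upshape
\begin{tabular}{llll}
\toprule
Audit & $\rho$ & $S$ & $D$\\
\midrule
final & $1+gU$ & $E$ & $4\rho E/\beta$\\
running & $1+u$ & $4E/\beta$ & $5\rho E/\beta$\\
window & $1+\eps$ & $O(E\ln(2gT)/\eps)$ & $8E$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds on the ratio hold even if the adversary is oblivious, all labels are revealed after each decision, and each applicant's default probability is known on arrival.
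\end{theorem}

As an illustration, take $\theta=2/7$ and $\alpha=0.15$, as in the experiments of \cite{kmc}, with $\beta=0.14$ and one group. The three ratios are $7.65$, about $1.48$, and $1$. In general, $u\sim\frac{U}{1+U}\ln g$ as $g\to\infty$, and $u\sim\ln U$ as $U\to\infty$.

The theorem also covers benchmarks held to the same level $\alpha$. Letting $\beta\uparrow\alpha$ shows that no constant ratio is then achievable for the final or running audit. For the running audit, applying the theorem with the two levels $\alpha$ and $\alpha+T^{-1/2}$ gives ratio $O(\log(gT))$ and adds only $\sqrt T$ to the slack. For the window audit, the proof works unchanged with $\beta=\alpha$.

Terms of order $\sqrt T$ cannot be avoided. The next statement shows that $\rho S+D=\Omega(\sqrt T)$ for any guarantee of the above form that holds in expectation.

\begin{proposition}[\textbf{Necessity of the additive terms}]\label{prop:slack}
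Let $g=1$ and $T=k^2$. There is a class of $k$ classifiers with the following property. Suppose an algorithm has $\Ex[\exc_\alpha(a;\cX,[T])]\le S$ on every sequence. Then on some sequence $\Ex[\util(a)]\le\theta S/(1-\alpha)$, while a classifier in the class has no false positives and utility $\theta\sqrt T$.
\end{proposition}

Theorem~\ref{thm:fdr} concerns total utility. The next result protects each group separately and lets each group have its own benchmark.

\begin{theorem}[\textbf{Fairness: utility within every group}]\label{thm:fair}
Use the scores of Corollary~\ref{cor:scores} and approve exactly when $p_t\ge1-\alpha$. With probability at least $1-\delta$, for every $G\in\cG$ and every interval $I$, we have $\exc_\alpha(a;G,I)\le E$ and
\[
\util(f;G,I)\le(1+U)\big(\util(a;G,I)+4E/\beta\big)
\]
for every $f\in\cF$ with $\exc_\beta(f;G,I)\le E$. The factor $1+U$ is optimal.
\end{theorem}

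Our last result is for the model with $K$ non-null actions and $m$ coordinates. The \emph{path} of vectors $o_1,\dots,o_n\in[0,1]^m$ is the piecewise linear function on $[0,1]$ with value $\frac1n\sum_{k\le i}o_k$ at $i/n$. A \emph{monotone goal} is a real function $\Psi(A,B)$ of two paths. It measures how far the institution's path $A$ falls short relative to a benchmark path $B$, and it must satisfy
\begin{equation}\label{eq:goal}
\Psi(A,B)\le\Psi(A',B')+\|(A'-A)_+\|_\infty+\|(B-B')_+\|_\infty .
\end{equation}
The norm is the maximum over times and coordinates. No convexity is required. For instance, $\Psi=\frac1\rho\min_jB_j(1)-\min_jA_j(1)$ expresses $\rho$-competitiveness for the worst-off of $m$ groups. Maxima and minima of goals are goals, so one can add constraints at any set of times.

We compare two values of a goal.
\begin{itemize}
\item In the \emph{lookahead game} of length $n$, an adversary reveals $r_i$, and the player then picks a distribution $\sigma_i$ and receives $\sum_a\sigma_i(a)r_i(a)$. The player's loss is the maximum of $\Psi(A,B)$ over the paths $B$ of all $(K+1)^n$ action sequences. Let $\val_n$ be the value of this game.
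\item In the \emph{learning problem} for $\Pi$, the learner sees $x_t$, acts, and then sees only $r_t(a_t)$. Its loss is $\Ex[\max_{\pi\in\Pi}\Psi(A,B^\pi)]$, where $A$ and $B^\pi$ are the paths of $r_t(a_t)$ and $r_t(\pi(x_t))$. Let $\Val(T,N)$ be the supremum of the minimax loss over classes of at most $N$ policies.
\end{itemize}

\begin{theorem}[\textbf{Bandit feedback matches lookahead}]\label{thm:general}
For every monotone goal and all $n\le T$ with $(K+1)^n\le N$,
\[
\val_n-\frac2n-\frac{4n}T\ \le\ \Val(T,N)\ \le\ \val_T+O\left(\sqrt{\frac{K\ln(2NmT)}{T}}\right).
\]
Consequently $\val_n$ converges, and $\Val(T,N)$ converges to the same limit whenever $N\to\infty$ and $\ln N=o(T)$.
\end{theorem}

\textbf{Key proof technique.}
The difficulty in Theorem~\ref{thm:scores} is that the institution may rarely take an action that the bandit algorithm wants to examine. Replacing the missing outcomes by $1$ preserves optimism, but it appears to introduce a bias linear in $T$. Balancing removes this bias. Informally, an action stays in short supply only if its score has already risen to $1$, and then the imputed outcome equals the score. Formally, we show that the bandit algorithm's reward and Hedge's gain have a sum whose conditional expectation is at most $T^{-1/2}$. Each of the two competes with an option worth zero, so neither total can be very negative. Hence neither can be very positive, which gives both validity and optimism.

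\section{Proofs}\label{sec:proofs}

We use the maximal Azuma--Hoeffding inequality in the following form. Suppose each of $T$ martingale differences lies, given the past, in an interval of length $\ell$. Then with probability at least $1-\delta$, all partial sums are at most $\ell\sqrt{T\ln(1/\delta)/2}$.

\subsection{Proof of Theorem~\ref{thm:scores} and Corollary~\ref{cor:scores}}

Fix a coordinate $j$ and drop it from the notation. Put $\delta'=\delta/(4m)$ and $\Lambda=\ln(1/\delta')$. In Steps 1--3, fix a round $t$ and condition on everything up to and including the choice of $r_t$.

\paragraph{Step 1 (The simulated bandit problem is legitimate).}
The real action $a_t$ has law $P$. By the coupling in the algorithm, $\tilde a_t$ has law $w$, and
\[
\Pr[\tilde a_t=a_t=a]=\min\{w(a),P(a)\}.
\]
Let $k(a)=\min\{1,P(a)/w(a)\}$, with $k(a)=1$ if $w(a)=0$. For the analysis, set $\xi(\tilde a_t)=\ind[\tilde a_t=a_t]$, and for $a\ne\tilde a_t$ draw $\xi(a)\sim\mathrm{Bernoulli}(k(a))$ independently. Given any value of $\tilde a_t$, the coordinates of $\xi$ are independent with means $k(a)$. Hence $\xi$ is independent of $\tilde a_t$. Define $\tilde r_t(0)=0$ and
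\[
\tilde r_t(a)=1-\bar p_t(a)-\xi(a)\big(1-r_t(a)\big)\qquad(a\ge1).
\]
This vector lies in $[-1,1]^{K+1}$ and is independent of $\tilde a_t$. The reward reported to $\cB$ is exactly $\tilde r_t(\tilde a_t)$.

The round can therefore be generated in another order: draw $\tilde r_t$, then draw $\tilde a_t\sim w$, then draw all remaining variables from their conditional law. In this order, everything outside this copy of $\cB$ is a randomized adaptive adversary. So \eqref{eq:regret} holds with probability at least $1-\delta'$. Also, for every action $a$,
\begin{equation}\label{eq:dominate}
\tilde r_t(a)\ge r_t(a)-\bar p_t(a).
\end{equation}

\paragraph{Step 2 (What balancing guarantees).}
Let $\langle\cdot\rangle$ denote the average over $i\in[M]$. For $a\ge1$, put
\[
d_i(a)=\phi_t(a\mid p^{(i)})\,\bar h(p^{(i)},a),\qquad
F_a(z)=\big\langle(w(a)-d_i(a))\,(z-p^{(i)}(a))\big\rangle .
\]
The tables are the iterates of projected online gradient ascent on $[0,1]^K$ with gradients $w-d_i$. These have Euclidean norm at most $\|w\|_1+\|d_i\|_1\le2$. For any $z\in[0,1]^K$, clipping does not increase the distance to $z$, so
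\[
\|p^{(i+1)}-z\|^2\le\|p^{(i)}-z\|^2-2\eta\,(w-d_i)\cdot(z-p^{(i)})+4\eta^2,
\]
where $p^{(M+1)}$ is defined by the same update. Summing over $i$ and using $\|p^{(1)}-z\|^2\le K/4$ gives
\begin{equation}\label{eq:balance}
\sum_{a\ge1}F_a(z_a)\le\frac{K}{8\eta M}+2\eta=\frac1{\sqrt T}\qquad\text{for all }z\in[0,1]^K.
\end{equation}
This holds for arbitrary gradients, so their dependence on the other coordinates $j$ is harmless.

\paragraph{Step 3 (The two gains nearly cancel).}
Let
\[
Z_t=\tilde r_t(\tilde a_t)+\bar h(p_t,a_t)\,(p_t-r_t)(a_t)\in[-2,2].
\]
The null action contributes nothing. So the conditional expectation of $Z_t$ is $\sum_{a\ge1}e_a$, where
\[
e_a=w(a)\big(1-\bar p_t(a)\big)-\min\{w(a),P(a)\}\big(1-r_t(a)\big)+\big\langle d_i(a)\,(p^{(i)}(a)-r_t(a))\big\rangle .
\]
If $P(a)\ge w(a)$, then $e_a=F_a(r_t(a))$. If $P(a)<w(a)$, then
\[
e_a=F_a(1)+\big(1-r_t(a)\big)\big(\langle d_i(a)\rangle-P(a)\big)\le F_a(1),
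\]
because $\bar h\le1$. By \eqref{eq:balance}, the conditional expectation of $Z_t$ is at most $1/\sqrt T$.

\paragraph{Step 4 (Validity, and optimism of the mean scores).}
With probability at least $1-\delta'$, we have $\sum_{s\le t}Z_s\le\sqrt T+\sqrt{8T\Lambda}$ for all $t$. Combine this with \eqref{eq:regret} and the regret bound for Hedge. For all $\pi$, $h$, and $t$,
\[
\sum_{s\le t}\tilde r_s(\pi(x_s))+\sum_{s\le t}h(x_s,p_s,a_s)(p_s-r_s)(a_s)\le E_0,
\]
where $E_0=R+\sqrt{2T\ln|\cH|}+\sqrt T+\sqrt{8T\Lambda}$. Taking $\pi\equiv0$ gives validity with error $E_0$. Taking $h\equiv0$ and using \eqref{eq:dominate} gives
\begin{equation}\label{eq:meanopt}
\sum_{s\le t}(r_s-\bar p_s)(\pi(x_s))\le E_0 .
\end{equation}

\paragraph{Step 5 (From mean scores to realized scores).}
Since $\Pi$ may be infinite, we cannot take a union bound over policies. Instead, imagine one more copy of $\cB$. It runs on the same contexts with rewards $\bar p_t-p_t$, draws its actions independently, and does not affect the real process. Its received rewards are martingale differences in $[-1,1]$. By its regret bound and the Azuma--Hoeffding inequality, with probability at least $1-2\delta'$,
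\[
\sum_{s\le t}(\bar p_s-p_s)(\pi(x_s))\le R+\sqrt{2T\Lambda}\qquad\text{for all $\pi$ and $t$.}
\]
Adding \eqref{eq:meanopt} gives optimism with error
\[
E_0+R+\sqrt{2T\Lambda}\le2R+(1+4\sqrt2)\sqrt{T\ln(4m|\cH|/\delta)}.
\]
We used four events per coordinate, each failing with probability at most $\delta'$. A union bound proves the first claim, and Exp4.P gives the bound for finite $\Pi$.

\paragraph{Step 6 (The converse).}
Given a bandit problem, set $r_t=(1+\tilde r_t)/2$ and let the rule choose an action of highest score. Announce the law of this action. After the action is drawn, draw $p_t$ from its conditional law. Optimism, the choice of $a_s$, and validity give, in turn,
\[
\sum_{s\le t}r_s(\pi(x_s))\le\sum_{s\le t}p_s(\pi(x_s))+E\le\sum_{s\le t}p_s(a_s)+E\le\sum_{s\le t}r_s(a_s)+2E.
\]
Rescaling gives regret $4E$. \qed

For Corollary~\ref{cor:scores}, include $t$ in the context. Use the policies $f(x)\ind[x\in G,\,t\in I]$ and the tests $\ind[x\in G,\,t\in I]$, together with the zero policy and the zero test. Each family has at most $(|\cF|+1)(g+1)T^2+1$ members, so Theorem~\ref{thm:scores} applies with error at most $E$. \qed

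\subsection{Proof of the Upper Bounds in Theorems~\ref{thm:fdr} and~\ref{thm:fair}}

Let $q_t=1-p_t$ be the scored risk. A \emph{scored} utility or excess is one computed with $q_t$ in place of $1-y_t$. We work on the event of Corollary~\ref{cor:scores}, which gives two facts for every group and interval, and also for the whole population.
\begin{enumerate}
\item[(a)] The institution's true utility is at least its scored utility minus $E$. Its true excess is at most its scored excess plus $E$.
\item[(b)] A classifier's scored utility is at least its true utility minus $E$. Its scored excess is at most its true excess plus $E$.
\end{enumerate}
Define the \emph{value} $v(q)=(\theta-q)/\theta$ and the \emph{weight} $b(q)=(q-\beta)/\beta$. For $q\in[0,1]$,
\begin{equation}\label{eq:identities}
v(q)+b(q)\ge0\qquad\text{and}\qquad U\,b(q)-v(q)=\frac{1+U}{\alpha}\,(q-\alpha).
\end{equation}
The first holds because $\beta<\theta$. For the second, both sides are affine and agree at $q=0$ and $q=\alpha$. Write $v_t=v(q_t)$, $b_t=b(q_t)$, and $f_t=f(x_t)$, and put $s_0=2E/\beta$. By (b),
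\begin{equation}\label{eq:comparator}
\exc_\beta(f;G,I)\le E\quad\Longrightarrow\quad\sum_{t\in I:\,x_t\in G}f_tb_t\le s_0 .
\end{equation}

\subsubsection{The Final Audit and Group-wise Utility}

Approve exactly when $q_t\le\alpha$. Every scored excess is at most $0$, so every true excess is at most $E$. For every $k\ge1$, we claim that
\begin{equation}\label{eq:threshold}
f_t\,(v_t-kUb_t)\le(1+kU)\,a_tv_t .
\end{equation}
If $a_t=0$, then $b_t>0$ and $Ub_t>v_t$, so the left side is at most $0$. If $a_t=1$, the claim follows from $v_t>0$ and $-b_t\le v_t$.

Take $k\in[g]$ to be the number of groups containing $x_t$. Sum over $t$ and apply \eqref{eq:comparator} to each group:
\[
\sum_tf_tv_t\le(1+gU)\sum_ta_tv_t+gUs_0 .
\]
Multiply by $\theta$ and apply (a) and (b). With $\rho=1+gU$, the additive term is at most $E+\rho E+2gUE/\beta\le4\rho E/\beta$.

For Theorem~\ref{thm:fair}, take $k=1$ in \eqref{eq:threshold} and sum only over $t\in I$ with $x_t\in G$. The same calculation gives the stated bound. Optimality of $1+U$ is the case $g=1$ of the final-audit lower bound in Section~\ref{sec:lower}.

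\subsubsection{The Running Audit}

Let $\rho=1+u$. Each group holds \emph{accounts}. An account has a fixed size $s>0$ and a load $z\ge0$, which starts at $0$. Its \emph{price} $\lambda$ and its accumulated \emph{charge} $\Phi$ are
\[
\lambda=\frac ug\,e^{\rho z/s},\qquad\Phi=\frac s\rho\Big(\lambda-\frac ug\Big),
\]
so that $d\Phi/dz=\lambda$. Each group starts with one account of size $s_0$. The rule approves applicant $t$ with a probability $\bar a_t$ chosen as follows.
\begin{itemize}
\item If $b_t\le0$, set $\bar a_t=1$. If $b_t<0$, also open an account of size $-b_t$ in every group containing $x_t$.
\item If $b_t>0$, raise $\bar a_t$ continuously from $0$. In every group containing $x_t$, add load at total rate $b_t$ to the currently cheapest accounts, keeping their prices equal. Stop when $\bar a_t=1$ or when the \emph{margin}
\[
v_t-b_t\sum_{G\ni x_t}(\text{lowest price in }G)
\]
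is no longer positive.
\end{itemize}
The accounts are updated only for the realized score $p_t$, and regardless of the realized decision.

When $b_t>0$, let $\omega_t$ be $\bar a_tv_t$ minus the total increase in charges in round $t$. This is the integral of the margin over $[0,\bar a_t]$. The margin is nonincreasing and is positive until the rule stops. At that point either the margin is nonpositive or $\bar a_t=1$. Therefore
\begin{equation}\label{eq:margin}
\omega_t\ge\max\{0,\ \text{the margin at the end of round }t\}.
\end{equation}

\paragraph{Feasibility.}
At all times, every account satisfies
\[
Uz-\Phi=\frac s\rho\Big(U\ln\frac{g\lambda}u-\lambda+\frac ug\Big)\le(1+U)\,s .
\]
Indeed, the bracket is largest at $\lambda=U$, where it equals $(1+U)\rho$ by \eqref{eq:u}.

Fix a group $G$ and a time $t$. A member $\tau$ of $G$ with $b_\tau\le0$ has $Ub_\tau-v_\tau\le(1+U)b_\tau$, by \eqref{eq:identities}. A member with $b_\tau>0$ adds load $\bar a_\tau b_\tau$ to the accounts of $G$. Since $\omega_\tau\ge0$, it adds at most $\bar a_\tau v_\tau$ to their charges. With accounts evaluated at time $t$, we get
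\[
\sum_{\tau\le t:\,x_\tau\in G}\bar a_\tau(Ub_\tau-v_\tau)
\le\sum_{\text{accounts of }G}(Uz-\Phi)-(1+U)\sum_{\substack{\text{non-initial}\\\text{accounts of }G}}s
\le(1+U)\,s_0 .
\]
By \eqref{eq:identities}, the scored excess of $\bar a$ is at most $\alpha s_0$ on every prefix.

\paragraph{Utility.}
From now on, evaluate prices and charges at time $T$. Let $\Gamma_t^G$ be the lowest final price among the accounts of $G$ that exist at the end of round $t$. This sequence is positive and nonincreasing in $t$. Let $f$ be $(\beta,E)$-feasible. Summation by parts and \eqref{eq:comparator} give
\[
\sum_{t:\,x_t\in G}f_tb_t\Gamma_t^G\le s_0\Gamma_1^G\le s_0\cdot(\text{final price of the initial account of }G).
\]
Prices never fall. So \eqref{eq:margin} and the definition of $\Gamma_t^G$ give
\[
v_t-b_t\sum_{G\ni x_t}\Gamma_t^G\le
\begin{cases}
\omega_t&\text{if }b_t>0,\\[1mm]
v_t+\sum_{\text{accounts opened at }t}s\lambda&\text{if }b_t\le0.
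\end{cases}
\]
Both bounds are nonnegative, so they remain valid after the left side is multiplied by $f_t$. Summing over $t$ and adding the previous inequality for each group gives
\[
\sum_tf_tv_t\le\sum_{t:\,b_t>0}\omega_t+V_0+\sum_{\text{all accounts}}s\lambda,
\qquad\text{where }V_0=\sum_{t:\,b_t\le0}v_t .
\]
Each account has $s\lambda=su/g+\rho\Phi$. Since $-b_t\le v_t$, the sizes of all accounts sum to at most $g(s_0+V_0)$. Finally, $\sum_t\bar a_tv_t=V_0+\sum\omega_t+\sum\Phi$. Hence
\[
\sum_tf_tv_t\le\sum\omega_t+\rho V_0+\rho\sum\Phi+us_0\le\rho\sum_t\bar a_tv_t+us_0 .
\]

\paragraph{Rounding.}
Given the past, $x_t$, and $p_t$, the decision $a_t$ has mean $\bar a_t$. Apply the Azuma--Hoeffding inequality to the excess of each group and to the total utility. With probability at least $1-\delta/2$, replacing $\bar a$ by $a$ raises each scored prefix excess by at most $E$ and lowers the scored utility by at most $E$. By (a) and (b), the slack is at most $\alpha s_0+2E\le4E/\beta$, and the additive term is at most $E+2\rho E+us_0\le5\rho E/\beta$.

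\subsubsection{The Window Audit}

Let $c_t=q_t-\alpha$ and $L=4(E+1)/\eps$. Each group has a queue and a price:
\[
Q_0^G=0,\qquad Q_t^G=\big(Q_{t-1}^G+\ind[x_t\in G]\,a_tc_t\big)_+,\qquad\mu_t^G=\frac{\exp(Q_{t-1}^G/L)}{gT}.
\]
Approve exactly when $\theta-q_t\ge c_t\sum_{G\ni x_t}\mu_t^G$. Write $\Delta_t^G=Q_t^G-Q_{t-1}^G\in[-1,1]$, and let $V=\sum_ta_t(\theta-q_t)$ be the scored utility. The rule and $\alpha<\theta$ ensure that
\begin{equation}\label{eq:queue}
\sum_G\mu_t^G(\Delta_t^G)_+\le a_t(\theta-q_t)\le1 .
\end{equation}

\paragraph{Feasibility.}
If $Q_{t-1}^G\ge L\ln(gT^2)$, then $\mu_t^G\ge T$, and \eqref{eq:queue} gives $\Delta_t^G\le1/T$. So no queue exceeds $L\ln(gT^2)+2$. The scored excess on an interval is at most the queue at the end of that interval. Now apply (a).

\paragraph{Utility.}
Let $J^G=\sum_{t\le T}(\mu_{t+1}^G-\mu_t^G)_+$. Since $e^x-1\le2x$ on $[0,1]$, inequality \eqref{eq:queue} gives $\sum_GJ^G\le2V/L$.

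By (b), a $(\beta,E)$-feasible $f$ has scored excess at most $2E$ at level $\alpha$, on every group and interval. For $\ell>0$, the set $\{t\in[T]:\mu_t^G>\ell\}$ is a union of maximal intervals. Their number, integrated over $\ell$, is at most $\mu_1^G+J^G$. Therefore
\[
\sum_{t:\,x_t\in G}\mu_t^Gf_tc_t\le2E\Big(\frac1{gT}+J^G\Big).
\]

Next consider the institution. The quantity $\ind[x_t\in G]a_tc_t$ equals $\Delta_t^G$ unless the queue is truncated at zero. In that case they differ by at most $1$, and $\mu_t^G\le e/(gT)$. Also, $\sum_t\mu_t^G\Delta_t^G$ differs from the nonnegative integral $\frac1{gT}\int_0^{Q_T^G}e^{x/L}\,dx$ by at most $\sum_t|\mu_{t+1}^G-\mu_t^G|$. This is at most $2J^G$, because $\mu_{T+1}^G\ge\mu_1^G$. Therefore
\[
\sum_{t:\,x_t\in G}\mu_t^Ga_tc_t\ge-2J^G-\frac eg .
\]

The decision $a_t$ maximizes $a\,(\theta-q_t-c_t\sum_{G\ni x_t}\mu_t^G)$ over $a\in\{0,1\}$. Hence
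\begin{align*}
\sum_tf_t(\theta-q_t)&\le V+\sum_G\sum_{t:\,x_t\in G}\mu_t^G(f_t-a_t)c_t\\
&\le V+(2E+2)\frac{2V}L+\frac{2E}T+e=(1+\eps)V+\frac{2E}T+e .
\end{align*}
By (a) and (b), and since $E\ge1$, the additive term is at most $8E$.

Taking $\delta=1/T$ shows that all three ratios in the table are achievable. \qed

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:fdr}}\label{sec:lower}

There is nothing to prove for the window audit. As $q$ goes from $\alpha$ to $\theta$, the ratio $v(q)/b(q)$ decreases continuously from $U$ to $0$. For $\lambda\in(0,U)$, let $q_\lambda$ be the point where it equals $\lambda$. Let $L=\lfloor cT\rfloor$, with a constant $c>0$ small enough that the instances below fit into $T$ rounds. We use two kinds of phases.
\begin{itemize}
\item The \emph{safe phase} has $L$ applicants who belong to all $g$ groups and never default.
\item A \emph{$\lambda$-phase} has, for each group, $\lfloor(1-T^{-1/3})L/b(q_\lambda)\rfloor$ applicants who belong only to that group. They default independently with probability $q_\lambda$.
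\end{itemize}
Each instance is padded to length $T$ with applicants who surely default. Approving these helps neither utility nor feasibility. Features reveal only the phase and the group memberships.

Let $f_\lambda$ approve exactly the safe phase and the $\lambda$-phase. In each group, its expected excess at level $\beta$ over both phases is at most $-\beta LT^{-1/3}$, while the fluctuations are of order $\sqrt T$. So on an instance containing both phases, with probability $1-o(1)$,
\[
\util(f_\lambda)=\theta L(1+g\lambda)\pm o(T)
\]
and $f_\lambda$ is $(\beta,0)$-feasible for the final audit. If the safe phase comes first, the same holds for the running audit. Utilities and excesses are at most $T$ in absolute value, so the guarantees of Definition~\ref{def:ratio} carry over to expectations.

\paragraph{The final audit.}
Consider the instance with only a $\lambda$-phase. Since $q_\lambda>\alpha$, feasibility forces the expected number of approvals to be $o(T)$. The algorithm behaves identically during this phase when a safe phase follows it. On that second instance its expected utility is at most $\theta L+o(T)$. So every achievable ratio is at least $1+g\lambda$. Now let $\lambda\uparrow U$.

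\paragraph{The running audit.}
Suppose $\rho'=1+u'$ is achievable with $u'<u$. Fix $n$, put $\lambda_i=iU/(n+1)$ for $i\le n+1$, and let $\cF=\{f_{\lambda_1},\dots,f_{\lambda_n}\}$. Instance $i\in[n]$ consists of the safe phase followed by the phases $\lambda_1,\dots,\lambda_i$.

Let $\theta Lgz_j\ge0$ be the algorithm's expected utility from phase $\lambda_j$. This is the same in all instances $i\ge j$. Put $Z_i=z_1+\dots+z_i$. Comparing with $f_{\lambda_i}$ on instance $i$ gives
\[
\rho'(1+gZ_i)\ge1+g\lambda_i-o(1).
\]
This remains true if $\rho'$ is increased, so we may assume $0<u'<u$. As $Z_i\ge0$, it follows that
\begin{equation}\label{eq:need}
Z_i\ge\frac{(\lambda_i-u'/g)_+}{\rho'}-o(1).
\end{equation}

Each label is independent of the decision on that applicant. So by \eqref{eq:identities}, phase $\lambda_j$ contributes $\frac{\alpha}{1+U}Lgz_j(U/\lambda_j-1)$ to the expected excess summed over groups. The safe phase contributes at least $-\alpha Lg$. Feasibility on instance $n$ and summation by parts give
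\[
1+U+o(1)\ge\sum_{j=1}^nz_j\Big(\frac U{\lambda_j}-1\Big)=\sum_{i=1}^nZ_i\Big(\frac U{\lambda_i}-\frac U{\lambda_{i+1}}\Big).
\]
Substitute \eqref{eq:need}, let $T\to\infty$, and then let $n\to\infty$. We obtain
\[
(1+U)(1+u')\ge\int_{u'/g}^U\Big(\lambda-\frac{u'}g\Big)\frac U{\lambda^2}\,d\lambda=U\ln\frac{gU}{u'}-U+\frac{u'}g .
\]
By the monotonicity noted after \eqref{eq:u}, this forces $u'\ge u$, a contradiction. Neither argument used any restriction on the feedback. \qed

\subsection{Proof of Proposition~\ref{prop:slack}}

Split time into $k$ blocks of length $k$. The feature is the block index, and classifier $i$ approves block $i$. If every applicant defaults, the expected number of approvals is at most $S/(1-\alpha)$. So for some block $i$, the probability of any approval in that block is at most $S/((1-\alpha)k)$.

Now change the labels in block $i$ to $1$. This probability is unchanged, because the two sequences look the same until the first approval in block $i$. The algorithm's utility is at most $\theta k$ if such an approval occurs, and at most $0$ otherwise. Classifier $i$ earns $\theta k$ with no false positives. \qed

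\subsection{Proof of Theorem~\ref{thm:general}}

The lookahead game has perfect information, compact move sets, and a continuous loss. By backward induction, both sides have optimal deterministic strategies.

\paragraph{Upper bound.}
Let $\phi_t(\cdot\mid p)$ be the optimal player's move in the game of length $T$ after the tables $p_1,\dots,p_{t-1},p$. Run Algorithm~\ref{alg:main} with $\cH=\{0,1\}$ and $\delta=1/T$, adding the null policy to $\Pi$.

Let $A'$ be the path of $\sum_a\phi_t(a\mid p_t)p_t(a)$. For a policy $\pi$, let $B'$ be the path of $p_t(\pi(x_t))$. The player's guarantee holds for every sequence of tables, so $\Psi(A',B')\le\val_T$.

Put $\zeta=C'\sqrt{K\ln(2NmT)/T}$ for a large constant $C'$. With probability at least $1-2/T$, optimism gives $B^\pi\le B'+\zeta$ for every $\pi$, while validity and the Azuma--Hoeffding inequality give $A'\le A+\zeta$. On this event, \eqref{eq:goal} bounds the loss by $\val_T+2\zeta$. Otherwise it bounds the loss by $\val_T+2$. Taking expectations proves the upper bound.

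\paragraph{Lower bound.}
Split time into $n$ blocks, with block $i$ ending at round $\lfloor iT/n\rfloor$. The context is the block index, and $\Pi$ consists of all $(K+1)^n$ maps from blocks to actions. The adversary follows its optimal strategy in the game of length $n$. It uses its $i$-th table throughout block $i$, and treats the learner's empirical action frequencies in that block as the move $\sigma_i$. The loss in this simulated game is surely at least $\val_n$.

Each block length is within $1$ of $T/n$. So at the points $i/n$, the learner's true path is within $2n/T$ of its path in the game. Between two consecutive such points, each coordinate of either path increases by at most $1/n$ and never decreases. The paths are therefore within $1/n+2n/T$ everywhere. The same holds for every policy. Now apply \eqref{eq:goal}.

\paragraph{The limit.}
Fix $n$, take $N=(K+1)^n$, and let $T\to\infty$. The two bounds give $\liminf_T\val_T\ge\val_n-2/n$. The sequence $\val_n$ is bounded, so it converges. The last claim follows by choosing $n=\lfloor\min\{\log_{K+1}N,\sqrt T\}\rfloor$. \qed

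\section{Other Related Work}\label{sec:other}

\textbf{Calibration and regret.}
Validity is a form of multicalibration \cite{hkrr}, restricted to the actions taken. Choosing forecasts by a fixed-point or minimax condition is the forecast hedging method \cite{kf,fh}. Our balancing step solves an expected variational inequality \cite{evi} by online gradient ascent \cite{zinkevich}. Deriving a uniform martingale bound from a regret bound, as in Step 5, follows Rakhlin and Sridharan \cite{rs}. Our addition is the coupling with a simulated bandit algorithm and the cancellation in Step 3.

\textbf{Online allocation and testing.}
Exponential prices, and lower bounds from phases of increasing value, are standard in online packing \cite{bn,zcl}. Our running-audit rule adapts them to budgets that are earned over time, separately in each group. Exponentially weighted queues appear in constrained online learning \cite{sv}. Earning and spending an error budget is the idea behind alpha-investing \cite{fs}. Ao et al.\ \cite{ao} treat online testing as a knapsack problem with replenishment, when the posterior null probabilities are observed and i.i.d.

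\textbf{Optimism and subgroups.}
Pacchiano et al.\ \cite{pacchiano} use optimistic pseudo-labels for lending. Sarkar and Sinha \cite{ss} reduce constrained contextual bandits with adversarial contexts to regression. Both analyses rely on a model of the outcomes. Blum and Lykouris \cite{bl} study regret on overlapping groups under one-sided feedback, without an FDR constraint.

\section{Discussion and Conclusion}\label{sec:discussion}

Our results separate the two problems raised in the introduction. Not knowing the present applicant's risk costs only an additive term, and one scorer handles it for every decision rule. Not knowing the future costs a multiplicative factor, which we have computed exactly for FDR constraints.

\textbf{The i.i.d.\ case.}
Suppose applicants are i.i.d.\ and a classifier has population FDR at most $\alpha$ in each group. By Hoeffding's inequality, it is $(\alpha,E)$-feasible for the window audit with high probability. Our window rule with $\eps=T^{-1/4}$ therefore asymptotically matches its average utility. This needs neither an initial classifier nor a finite domain.

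\textbf{Infinite classes.}
Contexts may include past features, so $\cF$ can be replaced by any finite set of experts that reproduces each of its members on the realized sequence. For Littlestone dimension $d$, at most $(T+1)^d$ experts suffice \cite{bps}. For VC dimension $d$ and i.i.d.\ features with arbitrary labels, there is a set of log-size $O(d\log T+\log(1/\delta))$ that works with probability $1-\delta$ \cite{ws}.

\textbf{Batches.}
If labels arrive only after each batch of $n$ applicants, run one scorer for each position in the batch. The errors add, so $E$ grows by a factor $O(\sqrt n)$. Our three decision rules do not use labels and need no change.

\textbf{Removing the slack.}
Suppose earlier lending has left each group with excess at most $-4E/\beta$. Under the running-audit rule, the cumulative false discovery proportion of each group, counting those earlier loans, then never exceeds $\alpha$, with probability at least $1-\delta$.

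\textbf{Limitations.}
The errors are of order $\sqrt T$, so the guarantees say little about much smaller groups or windows. In particular, they do not imply the per-batch FDR guarantee that \cite{kmc} give for i.i.d.\ data. The ratios are worst-case over group structures, and we do not claim that the trade-off between $\eps$ and the slack in the window audit is optimal. Two-sided constraints on outcomes, such as exact equality of true positive rates, are not monotone and are not covered. The scorer must be able to evaluate the decision rule, which excludes decisions based on private information about the label. Finally, our results are theoretical, and we have not evaluated the algorithm on data.

\end{document}
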